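# Effective dimension and surrogation cost for bounded-derivative patches of quantum landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a classical surrogate depends on how little quantum data is needed to build it. Lerch et al. showed that a Taylor expansion surrogates a patch of radius $r\sim1/\sqrt m$ of an $m$-parameter expectation landscape, provided the observable is bounded and the derivatives grow at most exponentially with their order. We study how far the cost can be lowered under these assumptions, with black-box access and root-mean-square error over the patch. At inverse-polynomial error the Taylor surrogate is optimal up to a constant factor in the exponent: we construct parameterized channels for which every surrogate needs $m^{\Omega(\log m/\log\log m)}$ shots. At any fixed small error, however, the optimal cost is $\Theta(m)$. The reason is that every such patch is close to a function of a number of linear combinations of the parameters that does not depend on $m$. This also keeps the cost polynomial, at fixed error, for radii up to $(\log m/\log\log m)^{1/4}/\sqrt m$. The underlying result concerns bounded functions on the hypercube. If the Fourier tail decays as $(k!)^{-\beta}$, up to exponential factors, with $\beta>1/2$, then the gradient concentrates on a subspace of bounded dimension. The threshold $1/2$ is sharp.

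## I. Introduction

A classical surrogate replaces repeated calls to a quantum computer by a single phase of data collection. Lerch et al. [1] proved that this is possible for small patches of very general landscapes. Their argument uses nothing about the structure of the circuit beyond a bound on the derivatives of the expectation value. This generality has a price. The surrogate stores all derivatives up to some order, so its cost is a polynomial in the number $m$ of parameters whose degree grows with the accuracy and with the patch radius. In their Appendix C, the authors judge it unlikely that a generic polynomial guarantee extends beyond radius $O(1/\sqrt m)$. *How much of this price is forced by the assumptions, and how much by the Taylor expansion?*

In this work, we show that the answer depends on the accuracy. At inverse-polynomial error the assumptions force a super-polynomial cost, which matches the Taylor surrogate up to a constant factor in the exponent. At constant error they force the patch to be low-dimensional. A number of shots linear in $m$ is then necessary and sufficient at radius $\Theta(1/\sqrt m)$, and the polynomial guarantee extends to asymptotically larger radii.

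Several works have examined the limits of patch surrogates. Meyer et al. [2] bound the running time of the Taylor surrogate itself from below. Ref. [3] reports BQP-hardness at worst-case points of patches of radius $m^{-a}$ with $a<1$. Low tensor-train rank of local landscapes was observed numerically in Ref. [4], and enters the guarantees of Ref. [5] as a problem-dependent error term. For circuits made of Clifford gates and rotations, Ref. [6] bounds the sample complexity in terms of the gate count. Functions with bounded derivatives have also been studied on domains of fixed size [7, 8]. To our knowledge, neither the lower bound for arbitrary surrogates at high accuracy nor the dimension reduction proved here was known.

The closest mathematical precedent is the theorem of Dinur, Friedgut, Kindler and O'Donnell [9], sharpened in Ref. [10]. It says that a bounded function on the hypercube whose Fourier weight above degree $k$ is at most $e^{-Ck^2}$ is close to a function of few *coordinates*. Landscapes only have tails of order $e^{-k\log k}$, and can depend on all coordinates equally. We find the exponent of factorial decay at which a bounded function is forced to depend on few *directions*.

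## II. Background

We consider expectation functions
$$f(\boldsymbol\alpha)=\mathrm{Tr}[\mathcal E_{\boldsymbol\alpha}(\rho)O],\qquad \|O\|_\infty\le1,$$
where $\mathcal E_{\boldsymbol\alpha}$ is a quantum channel with $m$ real parameters.

### A. Patches and surrogates

We place the centre of the patch at the origin, so that the patch is $[-r,r]^m$. The assumption of Theorem 1 in Ref. [1] is
$$|\partial_{i_1}\cdots\partial_{i_k}f(\boldsymbol\alpha)|\le\gamma^k\qquad\text{for all }k\ge0\text{ and all }\boldsymbol\alpha\in[-r,r]^m.\tag{1}$$
It holds with $\gamma=O(1)$ for circuits of any depth in which the generators are bounded and each parameter enters a bounded number of gates. After rescaling the parameters, only the combination
$$B=m\gamma^2r^2$$
matters. We write $\mathcal F(m,B)$ for the class of functions satisfying Eq. (1). Throughout, $B\ge1$ and $0<\epsilon\le1/2$.

A *shot* at a chosen point $\boldsymbol\alpha$ returns a random sign with mean $f(\boldsymbol\alpha)$. It can be obtained by measuring $O$ once and rounding the outcome at random. An *$\epsilon$-surrogate* is a function $\tilde f$ with
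$$\|\tilde f-f\|^2:=\mathbb E_{\boldsymbol\alpha}\big[(\tilde f(\boldsymbol\alpha)-f(\boldsymbol\alpha))^2\big]\le\epsilon^2,$$
where $\boldsymbol\alpha$ is uniform on the patch. Let $N(m,B,\epsilon)$ be the least number of shots, possibly adaptive, with which an algorithm that accesses $f$ only through shots outputs an $\epsilon$-surrogate with probability at least $2/3$, for every $f\in\mathcal F(m,B)$.

We define the truncation order
$$\kappa=\kappa(B,\epsilon)=\min\{k\ge1:\ B^k/k!\le\epsilon^2\}.$$
It is $\Theta(B)$ at fixed $\epsilon$, and $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ at fixed $B$. The surrogate of Ref. [1] expands to order $\Theta(\kappa)$. It uses $m^{O(\kappa)}/\epsilon^2$ shots when derivatives can be measured by parameter shifts.

### B. Fourier tails

A function $F:\{\pm1\}^m\to[-1,1]$ extends to a multilinear polynomial $F(s)=\sum_S\hat F(S)s^S$, which is bounded by one on $[-1,1]^m$. Its gradient $\nabla F$ is the gradient of this polynomial. We say that $F$ has *$(B,\beta)$-tails* if
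$$W^{\ge k}[F]:=\sum_{|S|\ge k}\hat F(S)^2\le\Big(\frac{B^k}{k!}\Big)^{\beta}\qquad\text{for all }k\ge1.\tag{2}$$
A landscape in $\mathcal F(m,B)$, restricted to the points $\{\pm r/\sqrt3\}^m$, has $(B,1)$-tails (Lemma 4).

## III. General patches

### A. Lower bounds

Our first result limits every surrogate, whatever its form and however much classical computation it uses.

**Theorem 1 (Surrogation lower bounds).**

*(a) If $\epsilon\le1/5$, then $N(m,B,\epsilon)\ge m/6-1$.*

*(b) There is an absolute constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $n=\min\{m,\lfloor\epsilon^{-1/2}\rfloor\}$. If $\kappa\le n$, then*
$$N(m,B,\epsilon)\ge(2n/\kappa)^{\kappa/40}.$$

*Both bounds also apply to the number of bits needed to store an $\epsilon$-surrogate in any fixed format.*

The proof is in Appendix B. Part (a) is a standard packing argument with one-qubit circuits. Part (b) uses one-qubit channels whose landscapes are trigonometric polynomials with random signs. These satisfy Eq. (1) on all of $\mathbb R^m$ and obey an exact parameter-shift rule, so they meet Assumptions 1–3 of Ref. [1].

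For fixed $B$ and $\epsilon=m^{-a}$, with any fixed $a>0$, part (b) gives $m^{\Omega(\log m/\log\log m)}$ shots. Theorem 1 of Ref. [1] therefore cannot be extended to inverse-polynomial error at polynomial cost. When $\epsilon\le m^{-2}$ and $\kappa\le m$, the bound is $(2m/\kappa)^{\kappa/40}$ with $\kappa>B$. At this accuracy, the growth of the Taylor cost with the patch radius is unavoidable too.

### B. Effective dimension

The hard landscapes in part (b) have small variance. Our main result shows that this is necessary: bounded derivatives leave no room for a high-dimensional component of constant size.

**Theorem 2 (Patches are low-dimensional).** *For every $f\in\mathcal F(m,B)$ there is an orthogonal projector $P$ on $\mathbb R^m$, of rank at most $(B/\epsilon)^{O(\kappa)}$, such that*
$$r^2\,\mathbb E_{\boldsymbol\alpha}\big|(1-P)\nabla f(\boldsymbol\alpha)\big|^2\le\epsilon^2.$$
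*If $m\ge m_0(B,\epsilon)$, there is also a polynomial $q$ of degree $O(\kappa)$ with $\|f-q(P\boldsymbol\alpha)\|\le\epsilon$.*

The rank bound does not depend on the number of parameters, the number of qubits or the depth. In the language of Ref. [11], every patch has an active subspace of bounded dimension. As in Ref. [1], the error is absolute, so the statement is informative when $f$ varies by more than $\epsilon$ across the patch.

### C. Sample complexity

The subspace can be found from noisy gradient estimates, after which few coefficients remain to be measured. This two-step strategy is familiar from the learning of multi-index models [11, 12].

**Theorem 3 (Surrogation with linearly many shots).** *Let $m\ge4B^3/\epsilon^2$. Then*
$$N(m,B,\epsilon)\le m\,(B/\epsilon)^{O(\kappa)}+(B/\epsilon)^{O(\kappa^2)}.$$
*The shots are non-adaptive and lie inside the patch. Building and evaluating the surrogate take a number of arithmetic operations polynomial in this bound.*

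Theorems 2 and 3 are proved in Appendix D. For fixed $B$, the results compare as follows.

| Error | Taylor surrogate [1] | Optimal number of shots |
|---|---|---|
| Fixed $\epsilon\le1/5$ | $m^{O(\kappa)}$ | $\Theta(m)$ |
| $\epsilon\to0$ with $m\ge4B^3/\epsilon^2$ | $m^{O(\kappa)}$ | At least $\Omega(m)+\epsilon^{-\Omega(\kappa)}$, at most $m\epsilon^{-O(\kappa)}+\epsilon^{-O(\kappa^2)}$ |
| $\epsilon=m^{-a}$, fixed $a>0$ | $m^{O(\log m/\log\log m)}$ | At least $m^{\Omega(\log m/\log\log m)}$ |

If instead we fix $\epsilon$ and let $B$ grow, the cost in Theorem 3 is at most $m\,e^{O(B^2\log 2B)}$. This gives the larger region that Ref. [1] considered unlikely.

**Corollary 1 (Beyond radius $1/\sqrt m$).** *For fixed $\epsilon$ and $\gamma$, every landscape satisfying Eq. (1) can be surrogated with polynomially many shots and arithmetic operations whenever*
$$r\in O\Big(\frac1{\sqrt m}\Big(\frac{\log m}{\log\log m}\Big)^{1/4}\Big).$$

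## IV. Functions with factorial Fourier tails

Theorems 2 and 3 rest on the following statement, which uses only boundedness and Eq. (2).

**Theorem 4 (Sharp tail threshold).**

*(a) Let $1/2<\beta\le1$, and let $F:\{\pm1\}^m\to[-1,1]$ have $(B,\beta)$-tails. There is an orthogonal projector $P$ of rank at most $(B/\epsilon)^{C_\beta\kappa}$ such that $\mathbb E|(1-P)\nabla F|^2\le\epsilon^2$. The constant $C_\beta$ depends only on $\beta$.*

*(b) For every even $m\ge4$ there is an $F:\{\pm1\}^m\to[-1,1]$ with $(2,1/2)$-tails such that every orthogonal projector of rank $K$ satisfies $\mathbb E|(1-P)\nabla F|^2\ge0.43\,(1-2K/m)$.*

The proof, given in Appendix C, splits the variables into two groups $x$ and $y$. Suppose that the gradient in $x$ spreads over many directions as $y$ varies. We push $x$ a distance $t$ along the direction selected by $y$, and average $F$. The result is a bounded function $\Phi(t)$ with appreciable slope at zero. Biasing variables in this way, and then applying an extremal inequality for polynomials, is an idea from Ref. [9].

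The new step concerns the coefficient of $t^j$. It involves $j$ of the $x$ variables. Because the direction is spread out, it also involves nearly $j$ of the $y$ variables. It therefore sees only Fourier weight at degree about $2j$ and above, and its size is roughly $j^{-(1/2+\beta)j}$. For $\beta>1/2$, this makes $\Phi$ close on $[-T,T]$ to a polynomial of degree $o(T)$. Bernstein's inequality then forces the slope to be small.

## V. Discussion

We have determined the number of shots needed to surrogate a bounded-derivative patch of radius $\Theta(1/\sqrt m)$ in two regimes. At fixed error it is linear in $m$. At inverse-polynomial error it is that of the Taylor surrogate, up to a constant factor in the exponent. Theorem 2 also bears on small-angle initialization: up to any fixed mean-square error, adding parameters cannot raise the effective dimension of such a patch beyond a constant.

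Our lower bound at high accuracy concerns general parameterized channels. We do not claim that they have small circuits, and algorithms that exploit a particular circuit structure may do better. Two quantitative questions also remain. At intermediate accuracy, we have shown that a quasi-polynomial dependence on $1/\epsilon$ is necessary and sufficient, but the exponents $\kappa$ and $\kappa^2$ do not match. We also do not know the largest radius for which Corollary 1 holds.

## Appendix A: Preliminaries

### 1. Notation

| Symbol | Definition |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm of the entries of a vector, matrix or tensor |
| $\lVert h\rVert^2$ | $\mathbb E\lvert h\rvert^2$ |
| $h^{=k},\ h^{\le k},\ h^{>k}$ | Parts of the Fourier expansion of $h$ of the stated degrees |
| $w_k$ | $B^k/k!$ |
| $v_S$ | Fourier coefficient of $\nabla F$: $(v_S)_i=\hat F(S\cup\{i\})$ for $i\notin S$, and $0$ for $i\in S$ |

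We rescale the parameters so that $\gamma=1$ and $B=mr^2$.

### 2. Standard inequalities

*Hoeffding.* For uniform signs $\sigma_i$ and $\sum_i a_i^2\le1$, we have $\Pr[\sum_i\sigma_ia_i\ge u]\le e^{-u^2/2}$ for $u\ge0$.

*Bonami* [13, Ch. 9]. A polynomial $h$ of degree at most $d$ in uniform signs satisfies $\mathbb E|h|^4\le9^d\|h\|^4$. The vector-valued case follows from the scalar case by Cauchy–Schwarz.

*General hypercontractivity* [13, Thm. 10.21]. Consider independent variables, each outcome of which has probability at least $\lambda$. If $Q$ is a sum of real functions of at most $k$ variables each, then $\mathbb E|Q|^j\le(j/\lambda)^{kj/2}\|Q\|^j$ for $j\ge2$.

*Bernstein.* A polynomial $p$ of degree at most $k$ that is bounded by $M$ on $[-T,T]$ satisfies $|p'(0)|\le kM/T$.

Finally, Parseval's identity gives
$$W^{\ge k}[F]\le\sum_{|A|=k}\|\partial_AF\|^2.\tag{A1}$$

### 3. The truncation order

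Since $w_k\ge1$ for $k\le B$, we have $\kappa>B\ge1$. Since $w_k\le(eB/k)^k$, we have $\kappa=O(B+\log(1/\epsilon))$. The inequality $w_{j+k}\le w_jw_k$ gives $\kappa(B,\epsilon^t)\le t\kappa(B,\epsilon)$ for integers $t\ge1$. Dividing $\epsilon$ by a constant therefore changes $\kappa$ by at most a constant factor.

Moreover, $w_{4\kappa}\le\epsilon^8$, and $w_{k+1}\le w_k/4$ for $k\ge4\kappa$. Hence $w_k^\beta\le\epsilon^42^{-k/2}$ for $k\ge8\kappa$ and $\beta\ge1/2$. With $d=8\kappa\ge16$, a function with $(B,\beta)$-tails thus satisfies
$$\|F^{>d}\|^2\le\|\nabla F^{>d}\|^2\le\epsilon^4\sum_{k\ge17}k2^{-k/2}\le\epsilon^2/20.\tag{A2}$$

## Appendix B: Lower bounds

### 1. Packings

**Lemma 1.** *(i) If $\mathcal F(m,B)$ contains $M$ functions at pairwise distance greater than $2\epsilon$, then both the number of shots and the number of stored bits are at least $\log_2(2M/3)$.*

*(ii) A subset of $\{\pm1\}^D$ of density $\mu$ contains at least $\mu e^{D/8}$ points at pairwise Hamming distance greater than $D/4$.*

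*Proof.* Once its internal randomness is fixed, an algorithm with $N$ shots has at most $2^N$ outputs, as does a format with $N$ bits. Each output is an $\epsilon$-surrogate of at most one of the $M$ functions. The success probability, averaged over these functions, is therefore at most $2^N/M$. This proves (i).

By Hoeffding's inequality, a Hamming ball of radius $D/4$ has density at most $e^{-D/8}$. Choosing points greedily proves (ii). ∎

### 2. Constant error: Proof of Theorem 1(a)

Put $x=\boldsymbol\alpha/r$ and $\omega=1/\sqrt m$. For $\sigma\in\{\pm1\}^m$, let $f_\sigma=\sin(\omega\sum_i\sigma_ix_i)$. This is the landscape of $m$ rotations of one qubit about a common axis. Its $k$th derivatives in $\boldsymbol\alpha$ are at most $B^{-k/2}\le1$ in absolute value.

The functions $\sqrt3x_i$ are orthonormal, and
$$\sigma_i\,\mathbb E[f_\sigma\sqrt3x_i]=\sqrt3\,\mathbb E[x_1\sin\omega x_1]\Big(\frac{\sin\omega}\omega\Big)^{m-1}\ge\sqrt3\cdot\frac{3\omega}{10}\cdot\frac56>\frac{0.43}{\sqrt m}.$$
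If $\sigma$ and $\sigma'$ differ in more than $m/4$ places, Bessel's inequality gives $\|f_\sigma-f_{\sigma'}\|>0.43>2\epsilon$. Lemma 1 now gives $N\ge\log_2(\tfrac23e^{m/8})\ge m/6-1$. ∎

### 3. High accuracy: Proof of Theorem 1(b)

Take $\epsilon_0=1/\sqrt{200!}$, so that $n\ge\kappa\ge200$. Set
$$k=\Big\lfloor\frac{\kappa-1}{33}\Big\rfloor\ge\frac\kappa{40},\qquad D=\binom nk,\qquad p=\frac{\min\{k,B/12\}}n.$$

**Grouping the parameters.** As in Ref. [7], we combine variables in blocks. Choose disjoint sets $I_1,\dots,I_n$, each containing $\lfloor m/n\rfloor\ge m/(2n)$ indices, and let $\theta_l=\omega\sum_{i\in I_l}\alpha_i$.

As $\omega$ runs over $[0,1]$, the variance $v=\mathbb E\theta_l^2$ covers $[0,B/(6n)]$. From $\sin^2t\ge t^2-t^4/3$ and $\mathbb E\theta_l^4\le3v^2$, we get $\mathbb E\sin^2\theta_l\ge v/2$ whenever $v\le1/2$. Since $p\le\min\{B/(12n),1/4\}$, continuity lets us fix $\omega\le1$ with $\mathbb E\sin^2\theta_l=p$.

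For $S\subseteq[n]$ with $|S|=k$, define
$$\psi_S=\prod_{l\in S}\sin\theta_l\prod_{l\notin S}\cos\theta_l.$$
The $\theta_l$ are independent and symmetric, so these functions are orthogonal, with $\|\psi_S\|^2=p^k(1-p)^{n-k}$. At every point, $\sum_S\psi_S^2\le1$.

**Random signs.** For $\sigma\in\{\pm1\}^D$, put $g_\sigma=\sum_S\sigma_S\psi_S$. We bound its maximum by the Kahane–Salem–Zygmund argument [14]. Differentiating in $\theta_l$ is the same as shifting $\theta_l$ by $\pi/2$. Every partial derivative of $g_\sigma$ is therefore bounded by $\max|g_\sigma|$.

Consider the grid with $7n$ equally spaced values of each angle. Every point is within $\ell_1$ distance $\pi/7<1/2$ of the grid, so $\max|g_\sigma|$ is at most twice the maximum on the grid. Hoeffding's inequality gives
$$\Pr_\sigma\big[\max|g_\sigma|>n\big]\le2(7n)^ne^{-n^2/8}\le1/2.$$
For at least half of the sign vectors, $f_\sigma=g_\sigma/n$ therefore satisfies Eq. (1) on all of $\mathbb R^m$. It is the landscape of the observable $Z$ for the channel that prepares the state $(1+f_\sigma(\boldsymbol\alpha)Z)/2$.

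**Separation.** By Lemma 1(ii), there are at least $e^{D/8}/2$ such sign vectors at pairwise Hamming distance greater than $D/4$. Any two of them satisfy
$$\|f_\sigma-f_{\sigma'}\|^2>\frac1{n^2}\binom nkp^k(1-p)^{n-k}\ge\frac{(np/k)^k}{n^2(n+1)}.$$
Here we used $p\le k/n$, and the fact that the binomial distribution with parameters $(n,k/n)$ gives mass at least $1/(n+1)$ to its mode $k$.

By the minimality of $\kappa$, we have $(eB/(\kappa-1))^{\kappa-1}\ge w_{\kappa-1}>\epsilon^2$. Since $33>12e$,
$$\frac{np}k=\min\Big\{1,\frac B{12k}\Big\}\ge\min\Big\{1,\frac{eB}{\kappa-1}\Big\}\ge\epsilon^{2/(\kappa-1)}.$$
Hence $(np/k)^k\ge\epsilon^{2/33}$. Using $n\le\epsilon^{-1/2}$, the squared distance exceeds $\epsilon^{2/33+3/2}/2\ge4\epsilon^2$.

Lemma 1(i) gives $N\ge D/6-2$. Finally, $D\ge(33n/\kappa)^k\ge16(2n/\kappa)^k$, so $N\ge(2n/\kappa)^k\ge(2n/\kappa)^{\kappa/40}$. ∎

## Appendix C: Functions with factorial Fourier tails

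Call a vector-valued polynomial $\xi(y)$ on the hypercube *$(d,\eta)$-flat* if it has degree at most $d$ and
$$\mathbb E|\xi|^2\le1,\qquad\mathbb E[\xi\xi^T]\preceq\eta\,1.$$
We always take $d\ge1$.

### 1. Powers of a flat field have high degree

**Lemma 2.** *Let $\xi$ be $(d,\eta)$-flat with $0<\eta\le1/4$. Let $\zeta=\chi\xi$, where $\chi$ is any function with values in $[0,1]$. For every integer $j\ge2$ and every $\ell\ge0$,*
$$\|(\zeta^{\otimes j})^{\le\ell}\|^2\le(30j)^{dj}\,\eta^{(j-\ell)/2}.$$

*Proof.* Put $\nu=\sqrt\eta$. Let $(y_i,y_i')$ be independent pairs of uniform signs with $\mathbb E y_iy_i'=\nu$. Every vector-valued function $h$ satisfies
$$\mathbb E\langle h(y),h(y')\rangle=\sum_k\nu^k\|h^{=k}\|^2.\tag{C1}$$
Let $Q=\langle\xi(y),\xi(y')\rangle$. We bound $\mathbb EQ^2$ by applying Eq. (C1) to $h=\xi\xi^T$.

- At degree zero, $|\mathbb E\xi\xi^T|^2\le\eta\,\mathbb E|\xi|^2\le\eta$.
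- At degree one, $\mathbb E[y_i\xi\xi^T]=\mathbb E[\xi(\partial_i\xi)^T+(\partial_i\xi)\xi^T]$. Flatness gives $|\mathbb E[\xi b]|^2\le\eta\|b\|^2$ for every scalar function $b$. The weight at this degree is therefore at most $4\eta\sum_i\|\partial_i\xi\|^2\le4\eta d$.
- The remaining degrees contribute at most $\nu^2\,\mathbb E|\xi|^4\le9^d\eta$.

Thus $\mathbb EQ^2\le(1+4d+9^d)\eta\le14^d\eta$.

The function $Q$ is a sum of functions of at most $2d$ pairs each, and every outcome of a pair has probability at least $1/8$. Hypercontractivity gives
$$\mathbb E|Q|^j\le(8j)^{dj}(14^d\eta)^{j/2}\le(30j)^{dj}\eta^{j/2}.$$
Now apply Eq. (C1) to $h=\zeta^{\otimes j}$:
$$\nu^\ell\|(\zeta^{\otimes j})^{\le\ell}\|^2\le\mathbb E\langle\zeta(y),\zeta(y')\rangle^j\le\mathbb E|Q|^j.\qquad∎$$

### 2. The gradient is nearly orthogonal to every flat field

**Lemma 3.** *Let $1/2<\beta\le1$ and $0<\delta\le1/2$. Let $F(x,y)$ be bounded by one and have $(B,\beta)$-tails, and put $g(y)=\nabla_xF(0,y)$. There is a constant $C$, depending only on $\beta$, such that every $(d,\eta)$-flat field $\xi(y)$ with $\eta=(\delta/B)^{Cd}$ satisfies*
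$$|\mathbb E\langle g,\xi\rangle|\le\delta.$$

*Proof.* Set
$$\tau=\beta-\tfrac12,\qquad a=1+\tfrac\tau2,\qquad T=\Big(\frac{112B}{\delta^2}\Big)^{a/(a-1)},\qquad j_0=\lceil eB(2T)^{1/a}\rceil.$$
Then $j_0\le7BT^{1/a}$, so $j_0/T\le\delta^2/16$. Since $B/\delta\ge2$, we can choose $C$ so large that
$$9^d\eta T^4\le\delta^2/8,\qquad(330T^2)^{d/2}\eta^{\tau/4}\le1/(2T).\tag{C2}$$

**Truncation.** Let $R=4/\delta$. Call $y$ good if $|\xi(y)|\le R$ and $\max_i|\xi_i(y)|\le1/T$. Bonami's inequality gives
$$\sum_i\mathbb E\xi_i^4\le9^d\sum_i(\mathbb E\xi_i^2)^2\le9^d\eta.$$
By Markov's inequality, $y$ fails to be good with probability at most $R^{-2}+9^d\eta T^4\le\delta^2/4$.

Put $\zeta=\xi/R$ at good points and $\zeta=0$ elsewhere. Parseval's identity in $x$ gives $|g(y)|\le1$. By Cauchy–Schwarz,
$$|\mathbb E\langle g,\xi\rangle|\le R\,|\mathbb E\langle g,\zeta\rangle|+\delta/2.\tag{C3}$$

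**A bounded polynomial.** Define
$$\Phi(t)=\mathbb E_yF(t\zeta(y),y)=\sum_j\Phi_jt^j.$$
For $|t|\le T$, every entry of $t\zeta$ lies in $[-1,1]$, so $|\Phi(t)|\le1$. Also $\Phi_1=\mathbb E\langle g,\zeta\rangle$.

Write $F(x,y)=\sum_AF_A(y)x^A$, and form the vectors $X_j=(F_A)_{|A|=j}$ and $Z_j=(\zeta^A)_{|A|=j}$. Then $\Phi_j=\mathbb E\langle X_j,Z_j\rangle$. We have $\|X_j\|\le1$ and $|Z_j|^2\le|\zeta|^{2j}/j!\le1/j!$.

**Its high-order coefficients.** We claim that
$$|\Phi_j|\le2(2T)^{-j}\qquad\text{for all }j>j_0.\tag{C4}$$
If $j\ge11T^2$, this follows from $|\Phi_j|\le1/\sqrt{j!}\le(e/j)^{j/2}$.

Otherwise, split the expansion in $y$ at degree $\ell=(1-\tau)j$:
$$|\Phi_j|\le\|Z_j^{\le\ell}\|+\|X_j^{>\ell}\|/\sqrt{j!}.$$
The entries of $Z_j$ are among those of $\zeta^{\otimes j}$. Lemma 2 and Eq. (C2) therefore give
$$\|Z_j^{\le\ell}\|\le\big((30j)^{d/2}\eta^{\tau/4}\big)^j\le(2T)^{-j}.$$

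The coefficients of $X_j^{>\ell}$ are distinct Fourier coefficients of $F$, of degree greater than $(2-\tau)j$. Since $j\ge eB$, every $k\ge(2-\tau)j$ satisfies $w_k\le(eB/j)^{(2-\tau)j}$. Eq. (2) then gives
$$\frac{\|X_j^{>\ell}\|}{\sqrt{j!}}\le\Big(\frac{eB}j\Big)^{[\beta(1-\tau/2)+1/2]j}\le\Big(\frac{eB}j\Big)^{aj}\le(2T)^{-j}.$$
This proves Eq. (C4).

**Conclusion.** On $[-T,T]$, the terms of $\Phi$ of degree above $j_0$ sum to at most one in absolute value. The remaining polynomial has degree at most $j_0$ and is bounded by two. Bernstein's inequality gives $|\Phi_1|\le2j_0/T\le\delta^2/8$. Inserting this in Eq. (C3) completes the proof. ∎

### 3. Dimension reduction: Proof of Theorem 4(a)

Let $d=8\kappa$ and $\delta=\epsilon^2/(2ed^{3/2})$, and take $\eta$ from Lemma 3. Define
$$G=\mathbb E\big[\nabla F^{\le d}(\nabla F^{\le d})^T\big]=\sum_{|S|<d}v_Sv_S^T.\tag{C5}$$
Let $P$ project onto the eigenvectors of $G$ with eigenvalue greater than $\eta$. Since $\mathrm{Tr}\,G\le d$, the rank of $P$ is at most $d/\eta\le(B/\epsilon)^{C_\beta\kappa}$. The field
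$$\Xi=(1-P)\nabla F^{\le d}/\sqrt d$$
is $(d,\eta)$-flat.

Choose $I\subseteq[m]$ by including each index independently with probability $1/d$. Write $x$ for the variables in $I$ and $y$ for the others. Put
$$g^I(y)=\nabla_xF(0,y),\qquad\xi^I(y)=(\Xi_i(0,y))_{i\in I}.$$
The field $\xi^I$ is obtained from $\Xi$ by averaging over $x$ and deleting entries, so it is also $(d,\eta)$-flat. Lemma 3 applies for every $I$.

For $i\notin S$, the probability that $i\in I$ and $S\cap I=\emptyset$ is $d^{-1}(1-1/d)^{|S|}$. Terms with $i\in S$ do not contribute, because $(v_S)_i=0$. Parseval's identity gives
$$\delta\ge\mathbb E_I\mathbb E_y\langle g^I,\xi^I\rangle=d^{-3/2}\sum_{|S|<d}\Big(1-\frac1d\Big)^{|S|}|(1-P)v_S|^2\ge\frac{\mathrm{Tr}[(1-P)G]}{ed^{3/2}}.$$
Thus $\mathrm{Tr}[(1-P)G]\le\epsilon^2/2$. By Eq. (A2), the degrees above $d$ add at most $\epsilon^2/20$. ∎

### 4. Sharpness: Proof of Theorem 4(b)

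Let $m=2n$ and $z_l=s_{2l-1}s_{2l}$, and take
$$F=\sin\Big(\frac{z_1+\dots+z_n}{\sqrt n}\Big).$$
As a function of $z$, its discrete derivatives of order $j$ are at most $n^{-j/2}$ in absolute value. By Eq. (A1), its Fourier weight at degree $j$ and above is at most $1/j!$. Passing from $z$ to $s$ doubles the degrees, so
$$W^{\ge k}[F]\le\frac1{\lceil k/2\rceil!}\le\Big(\frac{2^k}{k!}\Big)^{1/2}.$$

The function $F$ is unchanged when we flip both signs in a pair, or permute the pairs. Hence $H=\mathbb E[\nabla F\nabla F^T]$ is block diagonal with $n$ equal blocks, and $\mathrm{Tr}[PH]\le(K/n)\mathrm{Tr}\,H$. Finally,
$$\mathrm{Tr}\,H\ge\mathrm{Var}\,F=\frac{1-\cos^n(2/\sqrt n)}2\ge\frac{1-e^{-2}}2>0.43.\qquad∎$$

## Appendix D: From the hypercube to the patch

In this appendix we use the coordinates $s=\sqrt3\,\boldsymbol\alpha/r$. On the patch they are independent and uniform on $[-\sqrt3,\sqrt3]$, with variance one. A multilinear polynomial therefore has the same norm on the patch as on $\{\pm1\}^m$. The $k$th derivatives of $f$ in these coordinates are bounded by $h^k$, where $h^2=B/(3m)$.

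### 1. Multilinear interpolation

**Lemma 4.** *Let $f\in\mathcal F(m,B)$, and let $F$ be the multilinear polynomial that agrees with $f$ on $\{\pm1\}^m$. Then $F$ has $(B,1)$-tails, and on the patch*
$$\|f-F\|\le\frac{B^{3/2}}{\sqrt m},\qquad\|\nabla_sf-\nabla F\|\le\frac{2B^2}{\sqrt m}.$$

*Proof.* At a point of $\{\pm1\}^m$, the derivative $\partial_AF$ is an average of values of $\partial_Af$. Eq. (A1) gives $W^{\ge k}[F]\le\binom mkh^{2k}\le w_k$.

Let $\mathcal I_i$ denote affine interpolation in $s_i$ at the nodes $\pm1$, and put $\mathcal I_{<i}=\mathcal I_1\cdots\mathcal I_{i-1}$. Then $f-F=\sum_i\mathcal I_{<i}(1-\mathcal I_i)f$. In terms of divided differences in $s_i$,
$$(1-\mathcal I_i)f=\underbrace{(s_i^2-1)f[-1,1,0]}_{A_i}+\underbrace{s_i(s_i^2-1)f[-1,1,0,s_i]}_{E_i}.$$
A divided difference of order $k$ is at most $h^k/k!$ in absolute value, so $|A_i|\le h^2$ and $|E_i|\le h^3$.

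For any function $u$ we have $\|\mathcal I_{<i}u\|\le\max|u|$, because the first $i-1$ variables may be replaced by uniform signs when computing this norm. The functions $\mathcal I_{<i}A_i$ are also orthogonal. Indeed, for $j>i$ the $j$th function is affine in $s_i$, whereas the $i$th is $s_i^2-1$ times a function of the other variables. Therefore
$$\|f-F\|\le\sqrt m\,h^2+mh^3\le B^{3/2}/\sqrt m.$$

For the gradient, let $D_if=\frac12\int_{-1}^1\partial_if\,ds_i$. Its multilinear interpolant is $\partial_iF$, and $|D_if-\partial_if|\le\sqrt3h^2$. The preceding bound applies to $D_if/h$. Summing squares over $i$ gives
$$\|\nabla_sf-\nabla F\|\le\sqrt m\,\big(\sqrt3h^2+hB^{3/2}/\sqrt m\big)\le2B^2/\sqrt m.\qquad∎$$

### 2. Polynomials supported on a subspace

For a tensor $U$ of order $k$, define
$$L_k(U)=\sum_{i_1,\dots,i_k\text{ distinct}}U_{i_1\dots i_k}\,s_{i_1}\cdots s_{i_k}.$$
Cauchy–Schwarz gives $\|L_k(U)\|^2\le k!\,|U|^2$. We have $F^{=k}=L_k(U_k)$, where $U_k$ has entries $\hat F(\{i_1,\dots,i_k\})/k!$ at distinct indices and zero elsewhere.

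Let $u_1,\dots,u_K$ be an orthonormal basis of the range of a projector $P$. For $a\in[K]^k$, set
$$u_a=u_{a_1}\otimes\cdots\otimes u_{a_k},\qquad\Psi_a=L_k(u_a),\qquad c_a=\langle U_k,u_a\rangle=\frac{\mathbb E[F\Psi_a]}{k!}.$$

**Lemma 5.** *With $G$ as in Eq. (C5), any real numbers $\tilde c_a$ satisfy*
$$\Big\|F^{\le d}-\sum_{k\le d}\sum_{a\in[K]^k}\tilde c_a\Psi_a\Big\|^2\le\mathrm{Tr}[(1-P)G]+\sum_{k\le d}k!\sum_{a\in[K]^k}(\tilde c_a-c_a)^2.$$

*Proof.* Different degrees are orthogonal. The squared error at degree $k$ is at most
$$k!\,|U_k-P^{\otimes k}U_k|^2+k!\sum_a(\tilde c_a-c_a)^2.$$
The projector $1-P^{\otimes k}$ is dominated by the sum of $1-P$ over the $k$ tensor factors. By the symmetry of $U_k$, the first term is thus at most
$$k\cdot k!\,\big|((1-P)\otimes1)U_k\big|^2=\sum_{|S|=k-1}|(1-P)v_S|^2.$$
Summing over $k\le d$ proves the claim. ∎

### 3. Effective dimension: Proof of Theorem 2

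If $m\le48B^4/\epsilon^2$, take $P=1$. Otherwise, apply the construction of Theorem 4(a) to $F$, with $\beta=1$ and error $\epsilon/4$. Since $r\nabla_{\boldsymbol\alpha}=\sqrt3\,\nabla_s$, Lemma 4 gives
$$r\,\|(1-P)\nabla_{\boldsymbol\alpha}f\|\le\sqrt3\Big(\frac\epsilon4+\frac{2B^2}{\sqrt m}\Big)\le\epsilon.$$

For the second statement, fix $B$ and $\epsilon$. This fixes $d$ and $\eta$, and bounds $K$. By Lemma 5 and Eq. (A2), $F$ is within $\epsilon/4$ of $\sum_ac_a\Psi_a$. This sum has boundedly many terms, and $|c_a|\le1$.

Take the $u_l$ to be eigenvectors of $G$. Then $\eta u_{l,i}^2\le G_{ii}\le h^2$, so all their entries are $O(m^{-1/2})$. By inclusion–exclusion over coinciding indices, $\Psi_a$ is a fixed linear combination of products $\prod_{J\in\pi}p_J$. Here $\pi$ ranges over the partitions of $[k]$, and
$$p_J=\sum_i\Big(\prod_{l\in J}u_{a_l,i}\Big)s_i^{|J|}.$$

If $|J|=1$, then $p_J$ is one of the linear forms $\langle u_l,s\rangle$, whose moments are bounded independently of $m$. If $|J|\ge2$, then $|p_J|\le3^{|J|/2}$ and $\mathrm{Var}\,p_J=O(1/m)$.

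Replace each factor of the second kind by its mean. By Hölder's inequality, this changes $\sum_ac_a\Psi_a$ by $o(1)$ in norm as $m\to\infty$, uniformly in $f$. What remains is a polynomial of degree at most $d$ in $Ps$. Together with Lemma 4, this proves the claim for $m\ge m_0(B,\epsilon)$. ∎

### 4. Sample complexity: Proof of Theorem 3

Put $\epsilon'=\epsilon/10$ and $d=8\kappa(B,\epsilon')$. Let $P$ be the projector of Theorem 4(a) for $F$ at error $\epsilon'$, and let $K\le m$ be the bound on its rank. All shots are taken at points of $\{\pm1\}^m$, where $f=F$.

**Finding the subspace.** Let $\lambda=\sqrt{1-1/d}$ and $g(s)=\nabla F(\lambda s)$. For uniform signs $s$, define
$$\Gamma=\mathbb E[gg^T]=\sum_S\lambda^{2|S|}v_Sv_S^T.$$
Then $G\preceq e\Gamma$ and $\mathrm{Tr}[(1-P)\Gamma]\le\epsilon'^2$.

Given $s$, draw independent signs $z_i$ with means $\lambda s_i$, and take a shot $b$ at $z$. Each $z_i$ has variance $1/d$. By multilinearity, the vector $d\,b\,(z-\lambda s)$ has mean $g(s)$, and its mean squared length is $dm$. Bessel's inequality also gives $|g(s)|^2\le d$.

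Draw $M$ independent points $s$. At each of them, average $mM$ such vectors to obtain an estimate $\tilde g$ with $\mathbb E|\tilde g-g|^2\le d/M$. Let $\tilde\Gamma$ be the average of the $M$ matrices $\tilde g\tilde g^T$. Then
$$\mathbb E|\tilde\Gamma-\Gamma|\le\frac d{\sqrt M}+\frac{2d}{\sqrt M}+\frac dM\le\frac{4d}{\sqrt M}.$$
The first term comes from sampling the points, and the other two from estimating the gradients.

Let $\tilde P$ project onto the top $K$ eigenvectors of $\tilde\Gamma$. Since $\mathrm{Tr}[\tilde P\tilde\Gamma]\ge\mathrm{Tr}[P\tilde\Gamma]$,
$$\mathrm{Tr}[(1-\tilde P)\Gamma]\le\mathrm{Tr}[(1-P)\Gamma]+2\sqrt K\,|\tilde\Gamma-\Gamma|.$$
Choosing $M=\lceil64d^2K/\epsilon'^4\rceil$ gives $\mathbb E\,\mathrm{Tr}[(1-\tilde P)G]\le2e\epsilon'^2$.

**Estimating the coefficients.** Take one shot $b$ at each of $M'=\lceil(d+1)K^d/\epsilon'^2\rceil$ further uniform points $s\in\{\pm1\}^m$. Form the functions $\Psi_a$ from an orthonormal basis of the range of $\tilde P$. For $a\in[K]^k$ with $k\le d$, let $\tilde c_a$ be the sample mean of $b\Psi_a(s)/k!$. Given $\tilde P$, this estimate of $c_a$ is unbiased, with variance at most $1/(k!M')$.

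Output $\tilde f=\sum_a\tilde c_a\Psi_a$. Lemma 5 and Eq. (A2) give
$$\mathbb E\|\tilde f-F\|^2\le\big(\tfrac1{20}+2e+1\big)\epsilon'^2\le7\epsilon'^2.$$
By Markov's inequality, $\|\tilde f-F\|\le\epsilon/2$ with probability at least $2/3$. Since $m\ge4B^3/\epsilon^2$, Lemma 4 gives $\|F-f\|\le\epsilon/2$.

**Resources.** The number of shots is
$$mM^2+M'\le m\,(B/\epsilon)^{O(\kappa)}+(B/\epsilon)^{O(\kappa^2)}.$$
Their locations do not depend on any outcome. The value $\Psi_a(s)$ is the coefficient of $t_1\cdots t_k$ in $\prod_i\big(1+s_i\sum_lt_lu_{a_l,i}\big)$. Keeping only multilinear terms in the $t_l$ computes it in $O(mk2^k)$ operations. The remaining work is one eigendecomposition of an $m\times m$ matrix and the evaluation of sample means. ∎
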